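# A PROXIMAL AVERAGE FOR NONCONVEX FUNCTIONS: STABILITY FROM ELEMENTARY CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hare [SIAM J. Optim., 20 (2009), pp. 650–666] introduced the NC-proximal average of two functions and proved a stability theorem for it using parametric prox-regularity and coderivatives. We give a short proof from elementary convexity. The average is written as a support function composed with a polynomial map, minus a polynomial, and one chain of inequalities then yields all of the stability properties. The proof requires only that the functions be proper, lower semicontinuous, and prox-bounded, with the prox-parameter above both thresholds. It also shows that, for averaging parameters in $(0,1)$, the average has a locally Lipschitz gradient jointly in the variable and the parameter.

**Key words.** proximal average, Moreau envelope, prox-bounded, support function, sensitivity analysis

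**AMS subject classifications.** Primary: 26B25, 90C31; Secondary: 90C26

## 1. Introduction

All functions to be averaged in this work map $\mathbb{R}^n$ into $(-\infty,\infty]$ and are proper, that is, not identically $\infty$. We write $q(x)=|x|^2$ for the squared Euclidean norm and $f^*(v)=\sup_x\{\langle v,x\rangle-f(x)\}$ for the Fenchel conjugate. A function is $\mathcal C^{1+}$ on an open set if it is differentiable there with locally Lipschitz gradient.

Bauschke, Lucet, and Trienis [1] used the proximal average to pass continuously from one convex function to another. Hare [5] carried this idea to nonconvex functions by means of the Moreau envelope and the proximal point mapping,

$$e_rf(x):=\inf_z\Big\{f(z)+\frac r2|z-x|^2\Big\},\qquad P_rf(x):=\operatorname*{argmin}_z\Big\{f(z)+\frac r2|z-x|^2\Big\}.$$

A function $f$ is *prox-bounded* if $e_rf(\bar x)>-\infty$ for some $r>0$ and some $\bar x$, and its *threshold* is the infimum of such $r$. Hare's *NC-proximal average* of $f_0$ and $f_1$ is

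$$\mathcal{PA}_r(x,\lambda):=-e_{r+\lambda(1-\lambda)}\big(-(1-\lambda)e_rf_0-\lambda e_rf_1\big)(x),\qquad \lambda\in[0,1].\tag{1}$$

His main result is the following.

**Theorem 1.1 (see [5, Thm. 4.6]).** *Let $f_0,f_1$ be proper, lower semicontinuous (lsc), and prox-bounded, and let $r$ exceed both thresholds. Assume that $P_rf_0$ and $P_rf_1$ are single-valued and Lipschitz. Then $\mathcal{PA}_r(\cdot,\lambda)$ is well defined and proper for every $\lambda\in[0,1]$. Assume also that, for large $r$,*

$$\operatorname{lip}\big(\lambda P_rf_0+(1-\lambda)P_rf_1-I\big)\le1.\tag{2}$$

*Then, for large $r$ and $\lambda\in(0,1)$, the function $\mathcal{PA}_r$ is $\mathcal C^{1+}$ in $x$, and both $\mathcal{PA}_r$ and $\nabla_x\mathcal{PA}_r$ are locally Lipschitz in $\lambda$. Finally, $\mathcal{PA}_r(\cdot,i)=f_i$ whenever $i\in\{0,1\}$ and $f_i+\frac r2q$ is convex.*

The proof in [5] establishes parametric prox-regularity of the inner function in (1), verifies conditions on its coderivatives, and applies a stability theorem of Hare and Poliquin [7]. Hare and Planiden [6] treat finitely many functions and shorten some of these steps, but they rely on the same stability theory and retain the hypotheses on the proximal point mappings. Chen, Wang, and Planiden [3] study a different average, in which the term $\lambda(1-\lambda)$ is absent, and refer to [5] for the stability of (1).

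We prove the conclusions of Theorem 1.1 for every $r$ above both thresholds, with no hypothesis on the proximal point mappings. The idea is to treat the coefficients of the optimization problem in (1) as independent variables. Its value is then a support function, and dependence on $x$ and dependence on $\lambda$ are handled by the same estimate.

The ingredients are classical. Smoothness in $x$ for fixed $\lambda$ is the double envelope effect of Lasry and Lions [8]; see [10, Prop. 12.62] and, for a short convex-analytic treatment of a single function, [11, Prop. II.3]. Obtaining Lipschitz stability of solutions from quadratic growth is a standard device; see Bonnans and Shapiro [2, Prop. 4.32]. Our gradient formula is of Danskin's type [4]. The contribution here is the reduction that lets these ideas prove the whole theorem at once. None of these results is invoked in the proof, which uses only two textbook facts.

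- **(A)** A convex function $h:\mathbb{R}^n\to\mathbb{R}$ is Lipschitz on bounded sets and has an affine minorant [9, Thm. 10.4 and Cor. 12.1.2].
- **(B)** A proper lsc convex function $g$ satisfies $g^{**}=g$ [9, Thm. 12.2].

Section 2 rewrites the average and deals with properness and the end points. Section 3 contains the estimate, and section 4 deduces the stability theorem. Section 5 gives some conclusions.

## 2. The NC-proximal average as a conjugate

In this section $f_0,f_1$ are proper, lsc, and prox-bounded, and $r$ exceeds both thresholds. Put

$$\mu:=\lambda(1-\lambda),\qquad s:=r+\mu,\qquad h_i:=\frac r2q-e_rf_i\quad(i=0,1).$$

The following lemma is well known (cf. [10, Ex. 11.26]).

**Lemma 2.1 (convexity of $h_i$).** *Each $h_i$ is finite and convex, and $h_i(y)=(f_i+\frac r2q)^*(ry)$.*

*Proof.* Expanding the square in the definition of $e_rf_i$ gives

$$h_i(y)=\sup_z\Big\{\langle ry,z\rangle-f_i(z)-\frac r2|z|^2\Big\}.$$

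This is the stated formula. It shows that $h_i$ is convex and, as $f_i$ is proper, that $h_i>-\infty$. Choose $\rho\in(0,r)$ and $\bar x$ with $e_\rho f_i(\bar x)>-\infty$. Then $f_i(z)\ge e_\rho f_i(\bar x)-\frac\rho2|z-\bar x|^2$ for all $z$. The expression in braces is therefore at most a strictly concave quadratic in $z$, so $h_i(y)<\infty$. $\square$

**Proposition 2.2 ($\mathcal{PA}_r$ well defined).** *For all $x\in\mathbb{R}^n$ and $\lambda\in[0,1]$,*

$$\mathcal{PA}_r(x,\lambda)=\sup_y\Big\{\langle sx,y\rangle-(1-\lambda)h_0(y)-\lambda h_1(y)-\frac\mu2|y|^2\Big\}-\frac s2|x|^2,\tag{3}$$

*and $\mathcal{PA}_r(\cdot,\lambda)$ is proper. If $i\in\{0,1\}$ and $f_i+\frac r2q$ is convex, then $\mathcal{PA}_r(\cdot,i)=f_i$.*

*Proof.* By (1),

$$\mathcal{PA}_r(x,\lambda)=\sup_y\Big\{(1-\lambda)e_rf_0(y)+\lambda e_rf_1(y)-\frac s2|y-x|^2\Big\}.$$

Substituting $e_rf_i=\frac r2q-h_i$ and expanding the square gives (3).

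The supremum in (3) is $G^*(sx)$, where $G=(1-\lambda)h_0+\lambda h_1+\frac\mu2q$ is finite and convex. We have $G^*\ge-G(0)$, and $G^*$ is finite at the slope of an affine minorant of $G$. This proves properness.

For $\lambda=i$ we have $\mu=0$ and $s=r$. Lemma 2.1 turns (3) into $\mathcal{PA}_r(\cdot,i)=(f_i+\frac r2q)^{**}-\frac r2q$, and (B) gives the last assertion. $\square$

## 3. Smoothness of a support function

The expression in braces in (3) is linear in the coefficients $(sx,1-\lambda,\lambda,\mu)$. We now let these coefficients vary freely.

**Lemma 3.1 (smooth support function).** *Let $h_0,h_1:\mathbb{R}^n\to\mathbb{R}$ be convex, and define*

$$\gamma(y):=\Big(y,\,-h_0(y),\,-h_1(y),\,-\tfrac12|y|^2\Big),\qquad \sigma(w):=\sup_{y\in\mathbb{R}^n}\langle w,\gamma(y)\rangle.$$

*For each $w$ in $W:=\mathbb{R}^n\times(0,\infty)^3$ the supremum is attained at a unique point $y(w)$. Moreover, $\sigma$ is $\mathcal C^{1+}$ on $W$, with $\nabla\sigma(w)=\gamma(y(w))$.*

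*Proof.* Let $K\subset W$ be nonempty and compact, and let $\beta>0$ be the least value of the last coordinate on $K$. Since $h_0$ and $h_1$ have affine minorants, there is a constant $c$ such that

$$\langle w,\gamma(y)-\gamma(0)\rangle\le c(1+|y|)-\frac\beta2|y|^2\qquad(w\in K,\ y\in\mathbb{R}^n).$$

The right side is negative outside some closed ball $B$ centered at $0$. Hence, for each $w\in K$, the continuous function $\langle w,\gamma(\cdot)\rangle$ attains its supremum, and all its maximizers lie in $B$. By (A), $\gamma$ has a Lipschitz constant $L$ on $B$.

Take $w,w'\in K$ with respective maximizers $y,y'$. The function $\langle w',\gamma(\cdot)\rangle+\frac\beta2q$ is concave, so

$$\langle w',\gamma(y')\rangle\ \ge\ \Big\langle w',\gamma\Big(\frac{y+y'}2\Big)\Big\rangle\ \ge\ \frac12\langle w',\gamma(y)+\gamma(y')\rangle+\frac\beta8|y'-y|^2.$$

Also $\langle w,\gamma(y')-\gamma(y)\rangle\le0$, since $y$ is a maximizer for $w$. These two facts and the Cauchy–Schwarz inequality give

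$$\frac\beta4|y'-y|^2\ \le\ \langle w',\gamma(y')-\gamma(y)\rangle\ \le\ \langle w'-w,\gamma(y')-\gamma(y)\rangle\ \le\ L\,|w'-w|\,|y'-y|.\tag{4}$$

The outer terms of (4) yield

$$|y'-y|\le\frac{4L}\beta|w'-w|.\tag{5}$$

Thus the maximizer is unique (take $w'=w$) and is Lipschitz on $K$. The second term of (4) equals $\sigma(w')-\sigma(w)-\langle w'-w,\gamma(y)\rangle$, so (4) and (5) yield

$$0\le\sigma(w')-\sigma(w)-\langle w'-w,\gamma(y(w))\rangle\le\frac{4L^2}\beta|w'-w|^2.\tag{6}$$

Every point of $W$ is interior to such a set $K$. Hence (6) shows that $\sigma$ is differentiable with $\nabla\sigma(w)=\gamma(y(w))$, and (5) shows that this gradient is locally Lipschitz. $\square$

## 4. Stability of the NC-proximal average

The next theorem contains Theorem 1.1.

**Theorem 4.1 (stability of $\mathcal{PA}_r$).** *Let $f_0,f_1$ be proper, lsc, and prox-bounded, and let $r$ exceed both thresholds. Then $\mathcal{PA}_r(\cdot,\lambda)$ is well defined and proper for every $\lambda\in[0,1]$. On $\mathbb{R}^n\times(0,1)$ the function $\mathcal{PA}_r$ is finite and $\mathcal C^{1+}$ jointly in $(x,\lambda)$. In particular, for $\lambda\in(0,1)$,*

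*i. $\mathcal{PA}_r$ is $\mathcal C^{1+}$ in $x$,*

*ii. $\mathcal{PA}_r$ is locally Lipschitz in $\lambda$, and*

*iii. $\nabla_x\mathcal{PA}_r$ is locally Lipschitz in $\lambda$.*

*If $i\in\{0,1\}$ and $f_i+\frac r2q$ is convex, then $\mathcal{PA}_r(\cdot,i)=f_i$.*

*Proof.* The first and last assertions are in Proposition 2.2. By Lemma 2.1, we may apply Lemma 3.1 to $h_i=\frac r2q-e_rf_i$. Formula (3) then reads

$$\mathcal{PA}_r(x,\lambda)=\sigma(sx,\,1-\lambda,\,\lambda,\,\mu)-\frac s2|x|^2.\tag{7}$$

The argument of $\sigma$ is a polynomial map from $\mathbb{R}^n\times(0,1)$ into $W$, and $\frac s2|x|^2$ is a polynomial in $(x,\lambda)$. By the chain rule, $\mathcal{PA}_r$ is $\mathcal C^{1+}$ on $\mathbb{R}^n\times(0,1)$. Statements i–iii follow. $\square$

*Remark 4.2.* For fixed $\lambda\in(0,1)$, the gradient in i is globally Lipschitz. Indeed, (7) gives $\nabla_x\mathcal{PA}_r(x,\lambda)=s(y(w)-x)$ with $w=(sx,1-\lambda,\lambda,\mu)$. Let $w'$ correspond to $x'$, and take $K=\{w,w'\}$. The first and third terms of (4) give $\frac\mu4|y'-y|^2\le s\langle x'-x,y'-y\rangle$. Hence $s(1+4s/\mu)$ is a Lipschitz constant.

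The same argument gives the stability conclusions of [6, Thm. 4.5], again with no hypothesis on the proximal point mappings.

**Corollary 4.3 (several functions).** *Let $f_1,\dots,f_m$ be proper, lsc, and prox-bounded, and let $r$ exceed all their thresholds. Let $\Lambda\subset\mathbb{R}^m$ be the unit simplex and let $\mu:\Lambda\to[0,\infty)$ be Lipschitz. On $\mathbb{R}^n\times\{\lambda\in\Lambda:\mu(\lambda)>0\}$, the function*

$$A(x,\lambda):=-e_{r+\mu(\lambda)}\Big(-\sum_{i=1}^m\lambda_ie_rf_i\Big)(x)$$

*is finite and differentiable in $x$, and both $A$ and $\nabla_xA$ are locally Lipschitz in $(x,\lambda)$.*

*Proof.* Put $h_i=\frac r2q-e_rf_i$ and $\gamma(y)=(y,-h_1(y),\dots,-h_m(y),-\frac12|y|^2)$, and define $\sigma$ as before. The derivation of (5) and (6) needs only that the weights of the $h_i$ be nonnegative. It is therefore valid on compact subsets of $\mathbb{R}^n\times[0,\infty)^m\times(0,\infty)$. On this set, $y(w)$ and $\sigma(w)=\langle w,\gamma(y(w))\rangle$ are locally Lipschitz by (5). By (6), the gradient of $\sigma$ in its first $n$ coordinates is $y(w)$.

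With $s=r+\mu(\lambda)$ and $w=(sx,\lambda,\mu(\lambda))$, the computation of (3) gives $A=\sigma(w)-\frac s2|x|^2$. Thus $\nabla_xA=s(y(w)-x)$, and the result follows. $\square$

We end with two examples, in which $\delta_S$ denotes the indicator function of $S$. The first shows that Theorem 4.1 applies beyond Theorem 1.1 and that $\mathcal C^{1+}$ cannot be improved to $\mathcal C^2$.

*Example 4.4 (multivalued proximal points; cf. [11, Ex. II.5]).* Let $f_0=f_1=\delta_{\{-1,1\}}$ on $\mathbb{R}$. Then $P_rf_i(0)=\{-1,1\}$ for every $r>0$. Here $h_i(y)=r|y|-\frac r2$, and for $\lambda\in(0,1)$ formula (3) gives

$$\mathcal{PA}_r(x,\lambda)=\frac{\big(\max\{s|x|-r,\,0\}\big)^2}{2\mu}+\frac r2-\frac s2x^2.$$

This function is not twice differentiable in $x$ at $|x|=r/s$.

*Remark 4.5.* The statement of [5, Thm. 4.6] mentions prox-regularity as a sufficient condition for $P_rf_i$ to be single-valued and Lipschitz. Read globally, that side remark is false: the functions of Example 4.4 are prox-regular, because each point of their domain is isolated. The conclusions of the theorem nevertheless hold for prox-regular functions that are proper, lsc, and prox-bounded, by Theorem 4.1.

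The second example shows that the Lipschitz bounds in $\lambda$ need not be uniform on $(0,1)$, even under the hypotheses of Theorem 1.1.

*Example 4.6 (behavior near the end points).* Let $f_0=f_1=\delta_{\{0\}}$. Then $P_rf_i\equiv0$, so (2) holds. We have $h_i=0$, and (3) gives $\mathcal{PA}_r(x,\lambda)=\frac{rs}{2\mu}|x|^2$ for $\lambda\in(0,1)$. For $x\ne0$, both this value and its gradient in $x$ are unbounded as $\lambda$ tends to $0$ or $1$.

## 5. Conclusions

The stability of the NC-proximal average for $\lambda\in(0,1)$ comes from the perturbation $\lambda(1-\lambda)$, which makes the maximization problem (3) strongly concave. Once this is used directly, the chain of inequalities (4) replaces parametric prox-regularity, the coderivative conditions, and the stability theorem of [7].

Hare [5] asked when condition (2) holds. That question is not needed for the stability theorem: for proper, lsc, prox-bounded functions, the conclusions hold at every $r$ above both thresholds, whether or not (2) does.

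## REFERENCES

[1] H. H. Bauschke, Y. Lucet, and M. Trienis, *How to transform one convex function continuously into another*, SIAM Rev., 50 (2008), pp. 115–132.

[2] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[3] J. Chen, X. Wang, and C. Planiden, *A proximal average for prox-bounded functions*, SIAM J. Optim., 30 (2020), pp. 1366–1390.

[4] J. M. Danskin, *The theory of max-min, with applications*, SIAM J. Appl. Math., 14 (1966), pp. 641–664.

[5] W. L. Hare, *A proximal average for nonconvex functions: A proximal stability perspective*, SIAM J. Optim., 20 (2009), pp. 650–666.

[6] W. Hare and C. Planiden, *The NC-proximal average for multiple functions*, Optim. Lett., 8 (2014), pp. 849–860.

[7] W. L. Hare and R. A. Poliquin, *Prox-regularity and stability of the proximal mapping*, J. Convex Anal., 14 (2007), pp. 589–606.

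[8] J.-M. Lasry and P.-L. Lions, *A remark on regularization in Hilbert spaces*, Israel J. Math., 55 (1986), pp. 257–266.

[9] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[10] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[11] M. Simões, A. Themelis, and P. Patrinos, *Lasry–Lions envelopes and nonconvex optimization: A homotopy approach*, arXiv:2103.08533, 2021.
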